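# Sharp Memory Thresholds for Adjacent Subspace Increments in Rolling Gaussian Covariance Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent Gaussian data, the top-$r$ sample projectors of two adjacent windows of length $W$ are known to satisfy

$$\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=\frac{2\,\mathfrak d_{\rm sub}(\Sigma,r)}{W^2}+o(W^{-2}).$$

We ask how much serial dependence this benchmark tolerates. For a stationary Gaussian sequence, let $\rho(k)$ be the largest canonical correlation at lag $k$, let $\varepsilon_W$ be its root mean square over a window, and assume $\rho(W)\to0$.

For fixed $\Sigma$ with relative eigengap $\Delta=\lambda_r/\lambda_{r+1}-1>0$, the expansion holds with the same constant whenever $\limsup\varepsilon_W\log W<\Delta/4$. This covers every polynomial rate of long memory. For each $\gamma>\Delta/2$, it fails by a power of $W$ for a mixing sequence with $\rho(k)\sim\gamma/\log k$. The critical constant is exactly $\Delta/4$ if $\lambda_{r-1}=\lambda_r$. It is exactly $\Delta/2$ if $r=1$ or $\lambda_{r-1}-\lambda_r\ge\lambda_r-\lambda_{r+1}$.

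In the bulk-plus-spikes class with fixed $r$ and dimension $n\ge\log W$, the threshold becomes $\varepsilon_W^2=\log\log W/(8\log W)$, and the constant $8$ is sharp for a flat bulk. For two-level spectra with $n\ge r+2$, we also find the exact worst-case exponent of $W$ beyond each threshold.

## 1 Introduction

### 1.1 The adjacent increment under serial dependence

Let $(x_s)$ be a stationary centered Gaussian sequence in $\mathbb R^n$ whose covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Write $\widehat P_t$ for the top-$r$ spectral projector of $W^{-1}\sum_{s=t-W+1}^t x_sx_s^\top$, and put

$$R_W=\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2 .$$

For independent observations with a bulk-plus-spikes spectrum, Theorem 5.12 of [1] gives

$$R_W=\frac{2\,\mathfrak d_{\rm sub}}{W^2}+o(W^{-2}),\qquad \mathfrak d_{\rm sub}=\mathfrak d_{\rm sub}(\Sigma,r)=2\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.\tag{1}$$

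That proof needs the entering and exiting observations to be independent of the shared core, and [1] names serial dependence as a limit of its scope.

The two boundary observations are $W$ steps apart, so the linear part of the increment should be insensitive to memory. The difficulty lies in rare windows where the sample eigengap closes. There the projector can move by order one in a single step, and an event of probability much larger than $W^{-2}$ on which it does so destroys (1). We locate the amount of memory at which such events take over.

### 1.2 Related work

The closest results are (1) and the first-order null law of Koman [7, Prop. 2], which allows a general stride between windows and has an elliptical extension. Both are derived for independent observations. Allez and Bouchaud [2] study the motion of empirical eigenspaces perturbatively. We know of no earlier theorem on the mean-square adjacent increment under serial dependence.

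Long memory is known to change the rate and limit law of a single sample variance [13], and to produce diverging sample eigenvalues in high dimension [9]. The condition $\rho(k)\log k\to0$ is Berman's condition from Gaussian extreme-value theory [3]. Its boundary case was analyzed for maxima by Mittal and Ylvisaker [10].

Our constructions draw on three familiar observations. Eigenvalue crossings of real symmetric matrices are avoided unless a coupling vanishes [15]. An oscillation creates a nearly degenerate pair of eigenvalues [14]. Persistent idiosyncratic noise can imitate a factor [11].

### 1.3 Contributions

All results concern stationary Gaussian sequences with $\rho(W)\to0$ and fixed $r$.

1. *The benchmark in fixed dimension* (Theorem 5.3). Expansion (1) holds if $\limsup\varepsilon_W\log W<\Delta/4$. If $r=1$ or $\lambda_{r-1}-\lambda_r\ge\lambda_r-\lambda_{r+1}$, a transversality argument doubles this range.
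2. *The benchmark in growing dimension* (Theorem 5.4). In the bulk-plus-spikes class with $n\ge\log W$, it holds if $\limsup\varepsilon_W^2\log W/\log\log W<1/8$.
3. *Lower bounds* (Propositions 6.1–6.3). Explicit sequences make $W^2R_W$ diverge polynomially. In fixed dimension, one mixing sequence serves for all $W$. In growing dimension, the example has a flat bulk and depends on $W$.
4. *Exact thresholds and exponents* (Theorem 6.5). The bounds determine the critical constants stated in the abstract. For the two-level spectra used in the examples of [1], they determine the worst-case exponent at every level of memory on these scales.

### 1.4 Notation

Throughout, $L=\log W$. For symmetric $A$, let $g(A)=\lambda_r(A)-\lambda_{r+1}(A)$ and let $P(A)$ be the top-$r$ projector, with any measurable tie-breaking. When $g(A)>0$, $\mathcal L_A$ is the derivative of $P$ at $A$. Unmarked matrix norms are operator norms, and $\operatorname{sinc}u=\sin u/u$. Constants $c,C$ do not depend on $W$.

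## 2 Setup

Let $z_s=\Sigma^{-1/2}x_s$, and define

$$\rho(k)=\|\mathbb E\,z_kz_0^\top\|,\qquad \varepsilon_W^2=\frac1{W^2}\sum_{s,s'=1}^W\rho(s-s')^2,\qquad \delta=\lambda_r-\lambda_{r+1},\qquad\Delta=\frac{\delta}{\lambda_{r+1}}.$$

**Assumption 2.1** (Stationary Gaussian null). The sequence $(x_s)$ is stationary, centered and Gaussian, with $\Sigma\succ0$. The rank $1\le r<n$ is fixed and $\delta>0$. The law may depend on $W$, and $\rho(W)\to0$ as $W\to\infty$.

We consider two regimes, each with a parameter $\gamma\in(0,\infty)$.

**Assumption 2.2** (Fixed dimension). Both $n$ and $\Sigma$ are fixed, and $\limsup\varepsilon_WL\le\gamma$.

A single sequence with $\limsup\rho(k)\log k\le\gamma$ meets the correlation conditions in both assumptions.

**Assumption 2.3** (Growing dimension). We have $n\ge L$, $c\le\lambda_n\le\lambda_{r+1}\le C$ and $cn\le\lambda_r\le\lambda_1\le Cn$. Moreover, $\limsup\varepsilon_W^2L/\log L\le\gamma$.

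We call $\lambda_r$ *isolated* if $r=1$ or $\lambda_{r-1}-\lambda_r\ge\delta$.

We work in an eigenbasis $e_1,\dots,e_n$ of $\Sigma$. By stationarity it suffices to consider

$$I_0=\{0,\dots,W-1\},\quad I_1=\{1,\dots,W\},\quad M_j=\frac1W\sum_{s\in I_j}x_sx_s^\top,\quad \mathcal D=P(M_1)-P(M_0).$$

Thus $R_W=\mathbb E\|\mathcal D\|_F^2$. We also set $S=\Sigma^{-1/2}M_0\Sigma^{-1/2}$.

## 3 Auxiliary standard inputs

**Lemma 3.1** (Projector perturbation [4, 6]). *If $g(A)>0$, then for every symmetric $E$,*

$$\|P(A+E)-P(A)\|_F\le C_r\|E\|/g(A).$$

*If $\max_{j=0,1}\|A_j-A\|\le g(A)/4$, then*

$$\|P(A_1)-P(A_0)-\mathcal L_A(A_1-A_0)\|_F\le C_r\frac{\|A_1-A_0\|\max_j\|A_j-A\|}{g(A)^2}.$$

These follow by integrating the first and second derivative bounds for $P$ on the ball of radius $g(A)/4$; see the proof of [1, Lemma 3.1]. Outside that ball the first bound is trivial.

**Lemma 3.2** (Decoupling a pair). *Let $M=(N\oplus T)+B$ be symmetric, with $N$ of size $2\times2$ and $B$ block off-diagonal. Suppose the eigenvalues of $N$ differ by $g_N>0$. Suppose exactly $r-1$ eigenvalues of $T$ lie above them and the rest lie below, all at distance at least $\sigma>0$. Then*

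$$\|P(M)-P(N\oplus T)\|_F\le C_r\Big(\frac{\|B\|_F}{\sigma}+\frac{\|B\|_F^2}{\sigma g_N}\Big).$$

*Proof.* We use the Schrieffer–Wolff rotation [12]. Diagonalize $D=N\oplus T$ blockwise, with eigenvalues $d_k$. Put $X_{kl}=B_{kl}/(d_l-d_k)$ across the blocks and $X_{kl}=0$ within them. Then $X$ is antisymmetric, $\|X\|_F\le\|B\|_F/\sigma$, and $DX-XD=-B$. Hence

$$e^{-X}Me^X-D=\int_0^1\big(e^{-X}Be^X-e^{-uX}Be^{uX}\big)\,du$$

has norm at most $\|X\|\|B\|$. Apply Lemma 3.1 with $g(D)=g_N$. Undoing the rotation adds at most $2\|X\|_F$. □

**Lemma 3.3** (Weighted chi-squares). *Let $Q=\sum a_iG_i^2$, where $a_i\ge0$ and the $G_i$ are independent standard normals. For $u>0$, each of the events*

$$Q-\mathbb EQ>2\|a\|_2\sqrt u+2\|a\|_\infty u,\qquad Q-\mathbb EQ<-2\|a\|_2\sqrt u$$

*has probability at most $e^{-u}$. If $\sum a_i=1$ and $\|a\|_2^2\le1/\nu$, then $\mathbb P(Q\le s)\le(es)^{\nu/2}$ for $s>0$.*

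*Proof.* The first statement is [8, Lemma 1]. For the second, $a\mapsto a^{-1}\log(1+ua)=\int_0^u(1+ya)^{-1}dy$ is convex and decreasing. Jensen's inequality with weights $a_i$ gives $\mathbb Ee^{-uQ/2}\le(1+u/\nu)^{-\nu/2}$. Use Markov's inequality with $u=\nu/s$. □

A complex random sequence $(u_s)$ *has spectrum in $F$ and mass $m$* if $\mathbb Eu_s\bar u_{s'}=\int_Fe^{i(s-s')\theta}d\mu(\theta)$ for a measure $\mu$ of mass $m$. Spectra add when independent sequences are multiplied.

**Lemma 3.4** (Oscillating sums). *If $F$ has distance at least $1/2$ from $2\pi\mathbb Z$, then for every integer interval $I$ and deterministic $(b_s)_{s\in I}$,*

$$\mathbb E\Big|\sum_{s\in I}b_su_s\Big|^2\le Cm\Big(\max|b_s|+\sum|b_{s+1}-b_s|\Big)^2 .$$

*Proof.* The left side is $\int_F|\sum b_se^{is\theta}|^2d\mu$. Sum by parts, using that geometric sums are bounded on $F$. □

**Lemma 3.5** (Gaussian shifts). *Let $Y$ be a centered Gaussian vector with law $\mathbb P$, and let $X$ be a linear function of $Y$ with variance $\sigma^2$. The law $\mathbb Q$ of $Y+\operatorname{Cov}(Y,X)$ has density $e^{X-\sigma^2/2}$ with respect to $\mathbb P$. If $\mathbb Q(\mathcal A)\ge1/4$, then $\mathbb P(\mathcal A)\ge\frac18e^{-\sigma^2/2-2\sigma}$.*

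*Proof.* The density is the Cameron–Martin formula [5]. The bound follows from $\mathbb Q(X>\sigma^2+2\sigma)\le1/8$. □

## 4 Linearized risk under dependence

**Proposition 4.1** (Second moments). *Under Assumption 2.1,*

$$\mathbb E\|M_0-\Sigma\|_F^2\le2\varepsilon_W^2(\operatorname{tr}\Sigma)^2,\qquad \Big|\mathbb E\|\mathcal L_\Sigma(x_Wx_W^\top-x_0x_0^\top)\|_F^2-2\mathfrak d_{\rm sub}\Big|\le4\rho(W)^2\mathfrak d_{\rm sub}.$$

*Proof.* The matrix $\Gamma=\mathbb Ex_kx_0^\top$ has nuclear norm at most $\rho(k)\operatorname{tr}\Sigma$. Isserlis' formula gives

$$\mathbb E\langle x_kx_k^\top-\Sigma,\,x_0x_0^\top-\Sigma\rangle_F=(\operatorname{tr}\Gamma)^2+\operatorname{tr}(\Gamma^2),$$

and summation proves the first bound.

For the second, use $\|\mathcal L_\Sigma(E)\|_F^2=2\sum_{i\le r<j}E_{ij}^2/(\lambda_i-\lambda_j)^2$. With $A=\mathbb Ez_Wz_0^\top$ and $i\ne j$,

$$\mathbb E(z_{W,i}z_{W,j}-z_{0,i}z_{0,j})^2=2(1-A_{ii}A_{jj}-A_{ij}A_{ji}).$$

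Every entry of $A$ is at most $\rho(W)$ in modulus. □

**Proposition 4.2** (Reduction to small gaps). *Suppose Assumption 2.1 holds, $\operatorname{tr}\Sigma\le C\delta$, and $\varepsilon_W\to0$. For each fixed $\eta\in(0,1)$,*

$$R_W=\frac{2\mathfrak d_{\rm sub}}{W^2}+B_W(\eta)+o(W^{-2}),\qquad B_W(\eta):=\mathbb E\big[\|\mathcal D\|_F^2;\ g(M_0)\le\eta\delta\big].$$

*Proof.* The variable $V=(|x_0|^2+|x_W|^2)/\delta$ has uniformly bounded moments of every order. Lemma 3.1 gives

$$\|\mathcal D\|_F\le C\min\Big\{1,\frac{\delta V}{Wg(M_0)}\Big\}.\tag{2}$$

By Proposition 4.1, $\|M_j-\Sigma\|/\delta\to0$ in probability. Hence $\mathbb P(g(M_0)>\eta\delta)\to1$. By the second part of Lemma 3.1,

$$\|W\mathcal D-\mathcal L_\Sigma(x_Wx_W^\top-x_0x_0^\top)\|_F\to0$$

in probability. The linear term has norm at most $CV$, and $W\|\mathcal D\|_F\le CV/\eta$ on $\{g(M_0)>\eta\delta\}$. Uniform integrability and Proposition 4.1 finish the proof, since $\mathfrak d_{\rm sub}\le2(\operatorname{tr}\Sigma)^2/\delta^2$ is bounded. □

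**Corollary 4.3** (Berman's condition suffices in any dimension). *If Assumption 2.1 holds, $\operatorname{tr}\Sigma\le C\delta$, and $\varepsilon_WL\to0$, then (1) holds.*

*Proof.* The matrix $M_0-\Sigma$ lies in the second Gaussian chaos. By hypercontractivity [5], the $L^p$ norm of $\|M_0-\Sigma\|_F$ is at most $Cp\,\varepsilon_W\delta$ for $p\ge2$. Therefore

$$B_W(1/2)\le2r\,\mathbb P(\|M_0-\Sigma\|\ge\delta/4)\le Ce^{-c/\varepsilon_W}=o(W^{-2}).\qquad\square$$

For comparison, if $\mathbb Ex_kx_0^\top=c(k)\Sigma$, the linearized single-window risk is exactly $\mathfrak d_{\rm sub}\varepsilon_W^2$. It can decay logarithmically while the adjacent risk keeps both its rate and its constant.

## 5 Gap-closing theory

### 5.1 Slow and fast modes

In fixed dimension, only boundedly many Gaussian modes can move $S$ appreciably with polynomially small probability.

**Lemma 5.1** (Radial representation). *Suppose Assumptions 2.1 and 2.2 hold, and fix $\eta>0$. Then*

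$$S=I+E_0+tE_1+t^2H,$$

*where $t\ge0$, $H\succeq0$, $\operatorname{tr}H=1$, the $E_j$ are symmetric, and $\mathbb P(\|E_0\|\vee\|E_1\|>\eta)=O(W^{-3})$.*

*For fixed $0<t_0<t_1$, both $\mathbb P(t\ge t_0)$ and the conditional density of $t$ on $[t_0,t_1]$ given $(E_0,E_1,H)$ are at most $W^{-t_0^2/(2\gamma)+o(1)}$, with a deterministic $o(1)$.*

*Proof.* Choose $\varepsilon\ge\varepsilon_W$ with $\varepsilon\sim\gamma/L$. Write $S=ZZ^\top$ with $Z=W^{-1/2}[z_0,\dots,z_{W-1}]$, and let $\mathcal K$ be the covariance operator of $Z$. Its blocks have norms $\rho(s-s')/W$. The norm of a block matrix is at most that of its matrix of block norms, so

$$\|\mathcal K\|\le\varepsilon,\qquad\operatorname{tr}\mathcal K^2\le n\varepsilon^2 .$$

Fix $\vartheta>0$. Split $Z=Y+F$, where $Y$ is the component along the eigenvectors of $\mathcal K$ with eigenvalue above $\vartheta/L$. Their number $m$ is at most $n\varepsilon^2L^2/\vartheta^2=O(1)$, and $Y$ is independent of $F$. Put

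$$t=\|Y\|_F,\quad \widehat Y=Y/t,\quad H=\widehat Y\widehat Y^\top,\quad E_0=FF^\top-I,\quad E_1=\widehat YF^\top+F\widehat Y^\top .$$

If $m=0$, take $t=0$ and any fixed $\widehat Y$ of unit Frobenius norm.

For a unit vector $u$, the variable $|F^\top u|^2$ is a weighted chi-square with $\|a\|_\infty\le\vartheta/L$, $\|a\|_2^2\le n\varepsilon^2$, and mean in $[1-m\varepsilon,1]$. By Lemma 3.3, $|u^\top E_0u|\le6\vartheta+o(1)$ outside probability $2W^{-3}$. Polarization then bounds all entries of $E_0$. Given $\widehat Y$, each entry of $F\widehat Y^\top$ is centered Gaussian with variance at most $\vartheta/L$. Its modulus is thus at most $\sqrt{6\vartheta}$ outside probability $2W^{-3}$. A small $\vartheta$ proves the first claim.

For $m\ge1$, use polar coordinates for the $m$ standard normals that generate $Y$. Given their direction and $F$, the matrices $E_0,E_1,H$ are fixed, and $t$ has the law of $\sigma\chi_m$ with $\vartheta/L\le\sigma^2\le\varepsilon$. The tail and the density in question are therefore at most $L^{C}e^{-t_0^2/(2\varepsilon)}$. □

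### 5.2 Transversality

Closing the gap requires $t^2\ge\Delta$. When $\lambda_r$ is isolated, closing it tangentially requires $t^2\ge2\Delta$.

**Lemma 5.2** (Cost of a crossing and of a tangency). *Fix $\Sigma$ and $\zeta\in(0,\Delta)$. There are $\eta\in(0,1)$ and $C<\infty$ with the following property. Let $H\succeq0$ have trace one, let $E_0,E_1$ be symmetric with norms at most $\eta$, and put $M(t)=\Sigma^{1/2}(I+E_0+tE_1+t^2H)\Sigma^{1/2}$.*

*(i) If $t^2\le\Delta-\zeta$, then $g(M(t))>\eta\delta$.*

*(ii) If $\lambda_r$ is isolated, then for all $u>0$,*

$$\operatorname{Leb}\{t\ge0:\ t^2\le2\Delta-\zeta,\ g(M(t))\le u\}\le Cu .$$

*Proof.* First take $E_0=E_1=0$. Then $\Sigma\preceq M(t)\preceq(1+t^2)\Sigma$, so $g(M(t))\ge(\Delta-t^2)\lambda_{r+1}$. Weyl's inequality gives (i).

For (ii), keep $E_0=E_1=0$. Suppose that $t^2<2\Delta$ and that $M=M(t)$ has $\lambda_r(M)=\lambda_{r+1}(M)=\mu$. The same bounds show that $t>0$ and $a:=\mu-\lambda_r\in[0,\delta)$.

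*Step 1: $\mu$ has multiplicity two.* If $r\ge2$, then $\lambda_{r-1}(M)\ge\lambda_{r-1}>\mu$. Also, $H$ is dominated by $I/2$ plus a rank-one matrix. Hence, if $n\ge r+2$,

$$\lambda_{r+2}(M)\le(1+t^2/2)\lambda_{r+1}<\lambda_r\le\mu .$$

Let $\mathcal E$ be the eigenplane of $\mu$.

*Step 2: the compression of $B=M-\Sigma\succeq0$ to $\mathcal E$ is not scalar.* Suppose it equals $bI$. Choose an orthonormal basis $v_1,v_2$ of $\mathcal E$ with $v_1\perp e_r$, and note that $Bv_i=(\mu-\Sigma)v_i$.

If $b=0$, then $Bv_1=0$ and $\Sigma v_1=\mu v_1$. This is impossible, since $e_r$ spans the only eigenspace of $\Sigma$ with eigenvalue in $[\lambda_r,\lambda_r+\delta)$.

So $b>0$. The vectors $B^{1/2}v_i/\sqrt b$ are orthonormal, whence $bB\succeq\sum_iBv_iv_i^\top B$. Since $\operatorname{tr}(\Sigma^{-1}B)=t^2$,

$$bt^2\ge\sum_{i=1}^2v_i^\top(\mu-\Sigma)^2\Sigma^{-1}v_i .$$

Put $U=\lambda_rI-\Sigma$, with positive part $U_+$, and $k=(\delta+a)^2/\delta$. The function $y\mapsto(a+y)^2/y$ increases on $[\delta,\infty)$, so $(\mu-\Sigma)^2\Sigma^{-1}\succeq kU_+/\lambda_{r+1}$. Thus

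$$\lambda_{r+1}bt^2\ge k\Lambda,\qquad\Lambda:=\sum_{i=1}^2v_i^\top U_+v_i .\tag{3}$$

Both $v_i^\top Uv_i$ equal $y:=b-a$. Isolation gives $v_1^\top|U|v_1\ge\delta$. Using $U_+=(|U|+U)/2$, we obtain

$$\Lambda\ge2y,\qquad \Lambda\ge\frac{\delta+y}2+y_+ .$$

Note that $k\ge4a$ and $k-a\ge\delta$. If $y\ge0$, then

$$k\Lambda\ge4a\,\frac{\delta+3y}{2}+(k-4a)\,2y=2a\delta+2(k-a)y\ge2\delta b .$$

If $y<0$, then $k\Lambda\ge2a(\delta+y)\ge2\delta b$. In both cases (3) gives $t^2\ge2\Delta$, a contradiction.

*Step 3: compactness.* Now choose $v_1,v_2$ to diagonalize the compression of $B$. For $M'$ near $M$, project them onto the spectral subspace of $\lambda_r(M'),\lambda_{r+1}(M')$ and orthonormalize. By Step 1, this gives smooth unit vectors $v_i(M')$. The function

$$f(M')=v_1(M')^\top M'v_1(M')-v_2(M')^\top M'v_2(M')$$

satisfies $|f|\le g$. At $M$ the derivatives of the $v_i$ contribute nothing, because $Mv_i=\mu v_i$. So at this point

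$$\partial_tf(M(t))=\frac2t\big(v_1^\top Bv_1-v_2^\top Bv_2\big)\ne0 .$$

Consequently, every point of the compact set $\{(t,H,0,0):0\le t\le\sqrt{2\Delta-\zeta}\}$ has a product neighborhood, with an interval as its $t$-factor, on which either $g\ge c$, or $|f|\le g$ and $|\partial_tf|\ge c$. In each such neighborhood, every $t$-section of $\{g\le u\}$ has length at most $Cu$. Take a finite subcover, and then take $\eta$ small. □

### 5.3 The benchmark in the two regimes

**Theorem 5.3** (Fixed dimension). *Suppose Assumptions 2.1 and 2.2 hold. Put $\kappa_*=\Delta/\gamma$ if $\lambda_r$ is isolated, and $\kappa_*=\Delta/(2\gamma)$ otherwise. For every $\kappa<\kappa_*$,*

$$R_W=\frac{2\mathfrak d_{\rm sub}}{W^2}+o(W^{-2})+O(W^{-\kappa}).\tag{4}$$

*In particular, (1) holds if $\gamma<\Delta/4$, and also if $\lambda_r$ is isolated and $\gamma<\Delta/2$.*

*Proof.* Fix a small $\zeta$, take $\eta$ from Lemma 5.2, and apply Lemma 5.1. Part (i) of Lemma 5.2 gives

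$$B_W(\eta)\le O(W^{-3})+2r\,\mathbb P(t^2>\Delta-\zeta)\le O(W^{-3})+W^{-(\Delta-\zeta)/(2\gamma)+o(1)}.$$

With Proposition 4.2, this proves (4) for $\kappa<\Delta/(2\gamma)$.

Now let $\lambda_r$ be isolated. Outside probability $O(W^{-3})$ we have $V\le CL$, and then (2) gives

$$\|\mathcal D\|_F^2\le C\min\Big\{1,\Big(\frac{L}{Wg(M(t))}\Big)^2\Big\}.$$

Suppose $\|E_0\|\vee\|E_1\|\le\eta$. By Lemma 5.2(ii), the integral of this minimum over $0\le t\le\sqrt{2\Delta-\zeta}$ is at most

$$\int_0^1\frac{CL}{W\sqrt y}\,dy\le\frac{CL}W .$$

Use the conditional density bound on $\Delta-\zeta\le t^2\le2\Delta-\zeta$, and the tail bound beyond it. This yields

$$B_W(\eta)\le O(W^{-3})+W^{-1-(\Delta-\zeta)/(2\gamma)+o(1)}+W^{-(2\Delta-\zeta)/(2\gamma)+o(1)} .$$

The number $1+\Delta/(2\gamma)$ is the average of $2$ and $\Delta/\gamma$. So it exceeds $2$ when $\Delta/\gamma>2$, and it is at least $\Delta/\gamma$ otherwise. Taking $\zeta$ small proves (4). □

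**Theorem 5.4** (Growing dimension). *Under Assumptions 2.1 and 2.3, (4) holds for every $\kappa<1/(4\gamma)$. In particular, (1) holds if $\gamma<1/8$.*

*Proof.* Choose $\varepsilon\ge\varepsilon_W$ with $\varepsilon^2\sim\gamma\log L/L$, and put $\nu=\varepsilon^{-2}$. For each unit vector $u$, the variable $u^\top Su$ is a weighted chi-square with mean one and $\|a\|_2\le\varepsilon$. Lemma 3.3 gives

$$\mathbb P(u^\top Su>2+3\varepsilon y)\le e^{-y}.\tag{5}$$

Take $y=6n$ and a $1/4$-net with at most $9^n$ points. Since $\varepsilon n\to\infty$, outside probability $e^{-3n}\le W^{-3}$ we have

$$\lambda_{r+1}(M_0)\le\lambda_{r+1}\|S\|\le C\varepsilon n .$$

Let $S'$ be the leading $r\times r$ block of $S$. By interlacing, $\lambda_r(M_0)\ge\lambda_r\lambda_{\min}(S')$. By (5), $\|S'\|\le\operatorname{tr}S'\le L$ outside probability $O(W^{-3})$. If also $\lambda_{\min}(S')\le s$, then a $\sqrt{s/L}$-net of the unit sphere of $\mathbb R^r$ contains a point with $u^\top S'u\le4s$. For $\varepsilon\le s\le1$, Lemma 3.3 therefore gives

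$$\mathbb P(\lambda_{\min}(S')\le s)\le(3L)^r(4es)^{\nu/2}+O(W^{-3}).$$

Take $s$ to be a large constant multiple of $\varepsilon$. Since $\frac\nu2\log(1/\varepsilon)\sim L/(4\gamma)$,

$$\mathbb P(g(M_0)\le\varepsilon n)\le W^{-1/(4\gamma)+o(1)}+O(W^{-3}).$$

Next take $s=1/(8e)$ and $\eta=s/2$. This gives

$$p:=\mathbb P(g(M_0)\le\eta\delta)\le(3L)^r2^{-\nu/2}+O(W^{-3}).$$

By (2) and Cauchy–Schwarz,

$$B_W(\eta)\le2r\,\mathbb P(g(M_0)\le\varepsilon n)+CW^{-2}\nu\sqrt p .$$

As $\nu\sqrt p\to0$, Proposition 4.2 completes the proof. □

## 6 Frequency-driven sharpness

The examples place different coordinates in separated frequency bands. Their sample cross-covariances are then of order $1/W$, which is too small to keep colliding eigenvalues apart.

### 6.1 Building blocks

Fix $\alpha\in(0,1/10]$, and let $U$ be uniform on $(0,1)$. Let $w$ and $y$ be centered stationary scalar Gaussian sequences with covariances

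$$\mathbb Ew_kw_0=c(k):=\mathbb E\operatorname{sinc}\big(k\alpha e^{-\gamma/U}\big),\qquad \mathbb Ey_ky_0=(-1)^k\operatorname{sinc}(\alpha k).$$

Both have spectral densities, supported on $[-\alpha,\alpha]$ and $[\pi-\alpha,\pi+\alpha]$ respectively.

For small $u$ we have $\mathbb P(\alpha e^{-\gamma/U}\le u)=\gamma/\log(\alpha/u)$. Split the expectation defining $c(k)$ at $u=1/(k\log k)$ and $u=(\log k)^2/k$. The first range contributes $(\gamma+o(1))/\log k$. The second has probability $o(1/\log k)$, and the third contributes at most $(\log k)^{-2}$ in modulus. Hence $c(k)\sim\gamma/\log k$. Splitting the lags at $W/L^3$ then gives

$$\sum_{k=0}^W\big(c(k)-\gamma/L\big)^2=o(W/L^2).\tag{6}$$

Put $\xi=W^{-1}\sum_{I_0}w_s$, $v_W=\operatorname{Var}\xi$, and $\beta_s=\operatorname{Cov}(w_s,\xi)/v_W$. We have $\beta_{s+1}-\beta_s=(c(s+1)-c(s+1-W))/(Wv_W)$. So (6) and Cauchy–Schwarz imply

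$$v_W\sim\frac\gamma L,\qquad\max_{0\le s\le W}|\beta_s-1|+\sum_{s=0}^{W-1}|\beta_{s+1}-\beta_s|\to0 .\tag{7}$$

By (6), the matrix $[c(s-s')/W]$ is within $o(v_W)$, in Frobenius norm, of a rank-one matrix with eigenvalue $v_W$. Therefore

$$v_W^{-1}\Big(\frac1W\sum_{I_0}w_s^2-1\Big)\Rightarrow\chi_1^2-1 .\tag{8}$$

For fixed $h$, shifting $w$ by $h\beta$ makes its sample second moment converge to $1+h^2$. In Lemma 3.5 this shift has $\sigma^2=h^2/v_W$.

We also use an elementary fact about the plane $\mathbb R^2=\mathbb C$. Let $p_j=W^{-1}\sum_{I_j}q_s^2$. The sample covariance of $(q_s)_{s\in I_j}$ has eigenvalues $\frac12\big(W^{-1}\sum_{I_j}|q_s|^2\pm|p_j|\big)$ and top direction $\frac12\arg p_j$. If $p_0p_1\ne0$, its top projectors $\Pi_j$ satisfy

$$\|\Pi_1-\Pi_0\|_F^2=1-\cos(\arg p_1-\arg p_0).\tag{9}$$

### 6.2 A level crossing

**Proposition 6.1.** *Fix $\Sigma\succ0$ with $\delta>0$, and fix $\gamma>0$. There is a stationary centered Gaussian sequence with covariance $\Sigma$, independent eigencoordinates and $\rho(k)\sim\gamma/\log k$, such that*

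$$R_W\ge W^{-1-\Delta/(2\gamma)-o(1)}.$$

*Proof.* Let coordinate $r+1$ of $z$ be $w$, and let all other coordinates be independent copies of $y$. Then $\rho(k)=c(k)$ for large $k$.

Put $K=L^{1/4}$, and let $\mathbb Q$ shift $w_s$ by $Kc(s-W)$. On $\{z_{W,r+1}\le2K\}$, Lemma 3.5 gives $d\mathbb P/d\mathbb Q\ge e^{-2K^2}=W^{-o(1)}$. Under $\mathbb Q$, Gaussian regression gives the representation

$$z_{s,r+1}=\widetilde w_s+Kc(s-W)+h\beta_s .$$

Here $\widetilde w$ has the unshifted law of $w-\xi\beta$, and $h\sim N(0,v_W)$ is independent of everything else. We first treat $h\in[0,\sqrt\Delta+1]$ as a parameter. The stochastic orders below refer to the remaining variables and are uniform in $h$.

Let $d_j$ be the $(r+1,r+1)$ entry of $M_j$, and let $b_j=(M_j-d_jI)e_{r+1}$. Let $\mu_j$ be the $r$-th eigenvalue of $M_j$ after deleting row and column $r+1$. We have four estimates.

- The entry $d_0$ is quadratic in $h$. By (6)–(8), its coefficients converge in probability to those of $\lambda_{r+1}(1+h^2)$.
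- The $\mu_j$ do not depend on $h$. Moreover, $\mu_0\to\lambda_r$ in probability and $W|\mu_1-\mu_0|=O_P(1)$.
- We have $z_{W,r+1}=K+O_P(1)$ and $z_{0,r+1}=O_P(1)$. Hence $W(d_1-d_0)=\lambda_{r+1}K^2+O_P(K)$.
- We have $W|b_j|=O_P(K)$. Indeed, Lemma 3.4 and (7) bound $\sum w_sy_s$ and $\sum\beta_sy_s$ in $L^2$. The sum $\sum c(s-W)y_s$ is also bounded in $L^2$, because $c$ is a mixture of exponentials with frequencies in $[-\alpha,\alpha]$.

With probability tending to one, there is therefore $h_*=\sqrt\Delta+o_P(1)$ at which $\mu_0-d_0=\lambda_{r+1}K^2/(2W)$. For all $|h-h_*|\le1/W$, both $\mu_0-d_0$ and $d_1-\mu_1$ equal $(1+o_P(1))\lambda_{r+1}K^2/(2W)$.

Interlacing gives $\lambda_{r+1}(M_j)\le\mu_j\le\lambda_r(M_j)$. For these $h$, it follows that

$$|P(M_0)e_{r+1}|\le\frac{|b_0|}{\mu_0-d_0}=O_P(K^{-1}),\qquad|(I-P(M_1))e_{r+1}|\le\frac{|b_1|}{d_1-\mu_1}=O_P(K^{-1}).$$

So, with probability tending to one, $\|\mathcal D\|_F\ge1/2$ and $z_{W,r+1}\le2K$ throughout this interval of $h$.

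Now integrate over $h\sim N(0,v_W)$. For every $\zeta>0$ and large $W$, the resulting event has $\mathbb Q$-probability at least $W^{-1}e^{-(\Delta+\zeta)/(2v_W)}$. Return to $\mathbb P$ and let $\zeta\downarrow0$. □

### 6.3 A rotating pair

The factor $W^{-1}$ above is the price of tuning two eigenvalues to each other. A circular oscillation keeps two eigenvalues within $O(1/W)$ without any tuning.

**Proposition 6.2.** *Fix $\Sigma\succ0$ with $\delta>0$, and fix $\gamma>0$. In each case below there is a stationary centered Gaussian sequence with covariance $\Sigma$ and $\rho(k)\sim\gamma/\log k$ that satisfies the stated bound.*

*(a) If $r\ge2$ and $\lambda_{r-1}=\lambda_r$, then $R_W\ge W^{-\Delta/(2\gamma)-o(1)}$.*

*(b) If $\lambda_r$ is simple, $n\ge r+2$ and $\lambda_{r+1}=\lambda_{r+2}$, then $R_W\ge W^{-\Delta/\gamma-o(1)}$.*

*Proof.* Let $w,w',w''$ be independent copies of $w$. Take the real and imaginary parts of

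$$q_s=i^s(w_s+iw'_s)$$

as coordinates $r-1,r$ of $z$ in case (a), and as coordinates $r+1,r+2$ in case (b). This pair is stationary, and its lag-$k$ covariance is $c(k)$ times a rotation. In case (a), let coordinate $r+1$ be $w''$. All remaining coordinates are independent copies of $y$.

Fix a small $\zeta\in(0,1)$. Define $\mathbb Q$ by one of the following shifts:

- in case (a), shift $w''$ by $\sqrt{\Delta+\zeta}\,\beta$, and set $h=0$;
- in case (b), shift $w$ by $h\beta$, where $h^2=2(\Delta+\zeta)$.

By Lemma 3.5 and (7), it suffices to prove that $\mathbb Q(\|\mathcal D\|_F>1/2)\ge1/4$ for large $W$, with $\alpha$ independent of $\zeta$. We work under $\mathbb Q$.

*Step 1: the top direction of the pair turns.* Put $p_\pm=W(p_1\pm p_0)$. Then $p_-=q_W^2-q_0^2$, so $|p_-|\ge\big||q_W|^2-|q_0|^2\big|$. The two squared moduli converge in law to independent noncentral $\chi_2^2$ variables, whose densities are at most $1/2$. Hence

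$$\mathbb Q(|p_-|<1/20)\le1/20+o(1).$$

Next, $p_+=\sum_{s=0}^{W-1}(q_s^2+q_{s+1}^2)$. Write $q_s=i^s\big(u_s+h(\beta_s-1)\big)$, where $u_s=h+w_s+iw_s'$ with unshifted $w,w'$. By (7) and Lemma 3.4, the terms containing $\beta_s-1$ contribute $o_P(1)$ to $p_+$. Isserlis' formula gives

$$\mathbb Eu_k^2\bar u_0^2=h^4+8h^2c(k)+8c(k)^2,$$

so $(u_s^2)$ has spectrum in $[-2\alpha,2\alpha]$. On this interval,

$$\Big|(1-e^{i\theta})\sum_{s=0}^{W-1}(-1)^se^{is\theta}\Big|\le2\tan\alpha .$$

The rest of $p_+$ thus has second moment at most $4(h^4+8h^2+8)\tan^2\alpha$. Since $h^2\le2(\Delta+1)$, we can choose $\alpha$, depending only on $\Delta$, so that $\mathbb Q(|p_+|>1/40)\le1/20+o(1)$.

With probability at least $0.9-o(1)$, we therefore have

$$|p_0|,|p_1|\ge\frac1{80W},\qquad\operatorname{Re}(p_1\bar p_0)=\frac{|p_+|^2-|p_-|^2}{4W^2}<0 .$$

On this event, (9) gives $\|\Pi_1-\Pi_0\|_F>1$.

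*Step 2: the pair occupies positions $r$ and $r+1$.* Write $M_j=(N_j\oplus T_j)+B_j$, where $N_j$ is the block of the pair. By Lemma 3.4 and (7), every entry joining two different frequency bands is $O_P(1/W)$. In particular, $\|B_j\|_F=O_P(1/W)$. Step 1 also shows that $p_j=O_P(1/W)$.

In case (b), both eigenvalues of $N_j$ converge in probability to $\lambda_r+\zeta\lambda_{r+1}$, and $T_j$ converges to the corresponding block of $\Sigma$. For small $\zeta$, the ordering in Lemma 3.2 holds with $\sigma\ge c$, with probability tending to one.

In case (a), $T_j$ has $r-1$ eigenvalues that are at least $\lambda_r-O_P(W^{-1/2})$. They come from coordinates $1,\dots,r-2$ and $r+1$. Its other eigenvalues are at most $\lambda_{r+1}+o_P(1)$. By (8), the eigenvalues of $N_0$ and $N_1$ are all

$$\lambda_r\big(1+v_W(X_W-1)+o_P(v_W)\big),\qquad X_W\Rightarrow\chi_2^2/2 .$$

Since $\mathbb P(\chi_2^2/2\le1/2)>0.39$, the ordering holds with $\sigma\ge cv_W$, with probability at least $0.39$ for large $W$.

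*Step 3: conclusion.* The events of Steps 1 and 2 intersect with probability at least $0.29-o(1)$. On the intersection, $g_N\ge c/W$ and $\sigma\ge c/L$, so the error in Lemma 3.2 is $O_P(L/W)$. Hence $\|\mathcal D\|_F\ge1-o_P(1)$ there. □

### 6.4 A spurious rotating factor in high dimension

In high dimension, a weak oscillation spread over the bulk already creates a large pair of sample eigenvalues. The rare event is that a true factor falls below this pair.

**Proposition 6.3.** *Let $n$ and $\Sigma$ be as in Assumption 2.3, with $\lambda_{r+1}=\dots=\lambda_n$, and fix $\gamma>0$. There are sequences, depending on $W$, that satisfy Assumption 2.1 and*

$$\varepsilon_W^2\sim\gamma\frac{\log L}L,\qquad R_W\ge W^{-1/(4\gamma)-o(1)} .$$

*Proof.* Rescale so that $\lambda_n=1$, and take $\alpha=1/10$. Put

$$J=\Big\lfloor\frac{L}{2\gamma\log L}\Big\rfloor,\qquad\tau^2=\frac{\sqrt{\log L}}L .$$

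Then $\tau^2J\to0$ and $\tau^2n\to\infty$.

*Construction.* For $1\le l\le J$, choose $\theta_l$ within $\pi/W$ of $\alpha l/(2J)$ with $\cos(W\theta_l)=0$. With independent standard normals $G_l,G'_l$, let

$$z_{s,r}=J^{-1/2}\sum_{l=1}^J(G_l\cos\theta_ls+G'_l\sin\theta_ls).$$

Identify $2m$ of the bulk coordinates with $\mathbb C^m$, where $m=\lfloor(n-r)/2\rfloor$, and set them equal to

$$\sqrt\tau\,e^{i\omega s}\Phi+\sqrt{1-\tau}\,\Psi_s .$$

Here $\Phi$ is standard Gaussian in $\mathbb R^{2m}$, and $\omega$ is within $\pi/W$ of $\pi/2$ with $|\sin W\omega|=1$. The coordinates of $\Psi$ are independent copies of $e^{i\pi s/4}(-1)^s(y_s+iy'_s)$, where $y'$ is an independent copy of $y$. They have a bounded spectral density supported on $[\pi/4-\alpha,\pi/4+\alpha]$. The first $r-1$ coordinates of $z$, and any leftover bulk coordinate, are copies of $y$. All these ingredients are independent, and circular symmetry makes the real sequence stationary.

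*Correlations.* On either window, the Gram matrix of the $2J$ sines and cosines, divided by $W$, is $I/2+O(J^2/W)$ in operator norm. Hence the correlation $c_r$ of coordinate $r$ satisfies

$$W^{-2}\sum_{s,s'}c_r(s-s')^2\sim\frac1{2J},\qquad c_r(W)=0 .$$

Also, $|c_r(k)|\le\rho(k)\le|c_r(k)|+\tau+C/(1+|k|)$. Thus $\rho(W)\to0$ and $\varepsilon_W^2\sim1/(2J)\sim\gamma\log L/L$.

*The rare event.* Put $s_0=\tau n/(5\lambda_r)\asymp\tau$, and let $\mathcal A=\{\sum_l(G_l^2+G_l'^2)\le2Js_0\}$. Then

$$\mathbb P(\mathcal A)=\mathbb P\big(\operatorname{Poisson}(Js_0)\ge J\big)\ge e^{-Js_0}s_0^J=W^{-1/(4\gamma)-o(1)}.$$

From now on we condition on $\mathcal A$, which affects only coordinate $r$. We show that $\|\mathcal D\|_F^2\ge2-o_P(1)$.

*The pair.* Write $M_j=(N_j\oplus T_j)+B_j$ with respect to the real plane $\mathbb C\Phi$. The coordinate of $x_s$ in this plane is

$$q_s=Ae^{i\omega s}+\sqrt{1-\tau}\,q'_s,\qquad A^2=\tau|\Phi|^2=(1+o_P(1))\tau n .$$

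Given $\Phi$, unitary invariance shows that $q'$ has the law of one coordinate of $\Psi$. It is also independent of the component $x^\perp$ of $x$ orthogonal to the plane.

The sequences $e^{i\omega s}q_s'$ and $q_s'^2$ have spectra near $3\pi/4$ and $\pi/2$, the latter by Isserlis' formula. Lemma 3.4 gives

$$Wp_j=A^2\sum_{I_j}e^{2i\omega s}+O_P(A).$$

The geometric sum has modulus $|\sin W\omega/\sin\omega|\ge1$. Hence $|p_j|\ge(1-o_P(1))\tau n/W$ and $p_1/p_0\to-1$ in probability. By (9), $\|\Pi_1-\Pi_0\|_F^2\to2$. Both eigenvalues of $N_j$ are $(\frac12+o_P(1))\tau n$.

*The complement.* If $r\ge2$, interlacing gives $\lambda_{r-1}(T_j)\ge cn$ with probability tending to one. The eigenvalue $\lambda_r(T_j)$ is at most the norm of $T_j$ with its first $r-1$ coordinates deleted. For a positive semidefinite matrix, this norm is at most the sum of the norms of the diagonal blocks.

On $\mathcal A$, coordinate $r$ contributes at most $(1+o(1))\lambda_rs_0=(1+o(1))\tau n/5$. By Proposition 4.1 applied to $\Psi$, the bulk contributes $O_P(1+n/\sqrt W)=o_P(\tau n)$. So the ordering in Lemma 3.2 holds with $\sigma=\tau n/5$, with probability tending to one.

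*The coupling.* We have $\|B_j\|_F^2=2\,|W^{-1}\sum_{I_j}q_sx_s^\perp|^2$. Since $q'$ has a bounded spectral density and is conditionally independent of $x^\perp$, its part contributes $O_P(n/W)$.

All frequencies of $x^\perp$ are at distance at least $1/2$ from $\pm\omega$. On $\mathcal A$, the amplitudes of $z_{\cdot,r}$ have $\ell^1$ norm at most $2\sqrt{Js_0}\le\sqrt L$. By Lemma 3.4, the part $Ae^{i\omega s}$ therefore contributes $O_P(\tau n^2L/W^2)$. Consequently,

$$\frac{\|B_j\|_F^2}{\sigma|p_j|}=O_P\Big(\frac1{\tau^2n}+\frac{L}{\tau W}\Big)=o_P(1),\qquad\frac{\|B_j\|_F}{\sigma}=o_P(1).$$

Lemma 3.2 now gives $\|\mathcal D\|_F^2\ge2-o_P(1)$. Thus $R_W\ge\mathbb P(\mathcal A)$ for large $W$. □

**Remark 6.4** (Pure tones are not essential). For each $W$, multiply the lag-$k$ covariance by $\phi^{|k|}$ with $0<\phi<1$. This produces a mixing sequence with a positive definite spectral density and does not increase $\rho$. The proof bounds from below the probability of the open event $\{g(M_0)>0,\ g(M_1)>0,\ \|\mathcal D\|_F>1\}$. By weak convergence, the conclusion persists when $\phi=\phi_W$ is close enough to one.

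### 6.5 The critical constants

Fix the spectrum and one of the two regimes. Let $\gamma_c$ be the supremum of those $\gamma$ for which (1) holds for all admissible sequences. Let $\kappa(\gamma)$ be the infimum of $\liminf(-\log R_W/\log W)$ over the admissible sequences.

**Theorem 6.5** (Sharp thresholds and exponents). *Under Assumptions 2.1 and 2.2, we always have $\Delta/4\le\gamma_c\le\Delta/2$. Under Assumption 2.1, the following values are exact.*

| Regime | Spectrum | $\gamma_c$ | $\kappa(\gamma)$ |
|---|---|---|---|
| Assumption 2.2 | $r\ge2$ and $\lambda_{r-1}=\lambda_r$ | $\Delta/4$ | $\min\{2,\Delta/(2\gamma)\}$ |
| Assumption 2.2 | $\lambda_r$ isolated | $\Delta/2$ | $\min\{2,\Delta/\gamma\}$, provided $n\ge r+2$ and $\lambda_{r+1}=\lambda_{r+2}$ |
| Assumption 2.3 | $\lambda_{r+1}=\dots=\lambda_n$ | $1/8$ | $\min\{2,1/(4\gamma)\}$ |

*Proof.* Theorems 5.3 and 5.4 give the lower bounds on $\gamma_c$ and $\kappa(\gamma)$. Proposition 4.2 gives $\kappa(\gamma)\le2$, since $\mathfrak d_{\rm sub}$ is bounded away from zero in both regimes. Proposition 6.1 gives $\gamma_c\le\Delta/2$ for every fixed spectrum. The remaining upper bounds follow, row by row, from Propositions 6.2(a), 6.2(b) and 6.3. □

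## 7 Discussion

Below the thresholds, the constant $2\mathfrak d_{\rm sub}$ needs no long-run variance correction. Above them, the linearization in Proposition 4.2 still holds in probability, but rare jumps can dominate the mean square. For the spectrum simulated in [1], with $n=40$ and three spikes equal to $41$, the fixed-dimension threshold is $\gamma_c=10$. With one such spike it is $\gamma_c=20$. These are asymptotic values on a logarithmic scale, and they do not predict failure at moderate window lengths.

The two calibrations of [1] respond differently to dependence. For a time-reversible sequence, the reflection $s\mapsto W-s$ fixes the shared-core covariance matrix and swaps $M_0$ with $M_1$. The increment is therefore exactly sign-symmetric given that matrix. The sequence of Proposition 6.1 is reversible, so exact sign calibration can coexist with a polynomial failure of the magnitude benchmark.

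**Remark 7.1** (Scope). We have not determined $\gamma_c$ within $[\Delta/4,\Delta/2]$ when $0<\lambda_{r-1}-\lambda_r<\delta$, nor whether (1) holds at $\gamma=\gamma_c$. For $1\ll n<\log W$, we give only the sufficient condition of Corollary 4.3. The fixed-dimension examples are band-limited, and a uniform lower bound on the spectral density could raise the thresholds. All the tail estimates use Gaussianity.
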